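\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\EL}{\mathcal{E}^{\mathrm{Lip}}}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sign}{sign}

\title[Mirror Descent with Arbitrary Output Rules for VIs]
{Lower Bounds for Mirror Descent with Legendre Prox-Functions and Arbitrary
Output Rules for Variational Inequality Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study mirror descent for variational inequalities with bounded monotone
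operators. With step sizes proportional to $1/\sqrt{k}$, weighting the recent
points more heavily improves the bound on the gap from $O(\log N/\sqrt N)$ to
$O(1/\sqrt N)$, provided that the Bregman divergence is bounded. We prove that
the latter rate is unattainable for every Legendre prox-function on a compact
convex set of dimension at least two, whatever rule is used to form the output,
and even for Lipschitz operators. The worst-case gap is at least of order
$(\log N)^{1/3}/\sqrt N$. Under a local symmetry condition on the divergence,
the best worst-case gap lies between $(\log N)^{1/2}/\sqrt N$ and
$\log N/\sqrt N$, and every power of the logarithm in $[1/2,1]$ is exact for
some prox-function. For the entropy on a simplex with at least three vertices,
we find the best worst-case gap, up to constants, for every bounded
predetermined sequence of step sizes. In particular, some such sequence gives
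the rate $(\log N)^s/\sqrt N$ for all $N$ if and only if $s>1/2$.
\end{abstract}

\maketitle

\section{Introduction}

Monotone variational inequalities (VIs) give a common form to convex
minimization, saddle point problems and many equilibrium problems. When the
operator is only known to be bounded, the basic method is mirror descent
\cite{NY}. If the number of iterations $N$ is not fixed in advance, the step
sizes $\gamma_k$ are usually taken proportional to $1/\sqrt k$. The classical
output averages the iterates with weights $\gamma_k$, and its gap is
$O(\log N/\sqrt N)$.

Much work has gone into improving the output while leaving the iterates
unchanged. One can average over a final block of iterations \cite{NJLS}, or use
increasing weights \cite{GKG,ZZX}. For the projected subgradient method, even
the best constants for outputs in the convex hull of the iterates are now known
\cite{ZZX2}. For VIs, Alkousa, Alashqar, Stonyakin, Nabhani and Ablaev
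\cite{source} showed that the weights $\gamma_k^{-m}$, with $m=0$ or $m\ge1$,
give the optimal rate $O(1/\sqrt N)$. Their result assumes that the Bregman
divergence of the prox-function $\psi$ is bounded on the feasible set $Q$:
\begin{equation}\label{bounded}
 V_\psi(x,x')\le R<\infty\qquad\forall x,x'\in Q.
\end{equation}

Condition \eqref{bounded} fails for Legendre prox-functions, that is, for those
whose gradient blows up at the boundary of $Q$. The entropy on the simplex is
the main example. Some negative results are known in this setting. Orabona and
P\'al \cite{OP} showed that entropic mirror descent with time-varying step
sizes can have linear regret against an adversarial sequence of losses, and a
stabilized method that avoids this was given in \cite{FHPF}. Cai et al.\
\cite{Cai} showed that the last iterate of optimistic methods with such
regularizers can converge arbitrarily slowly in matrix games. In the Euclidean
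setting, a logarithm is unavoidable for the last iterate of the subgradient
method with step sizes $1/\sqrt k$ in high dimension \cite{HLPR}. These results
concern the regret or one particular output. They leave open whether a better
output restores the optimal rate for VIs.

In this paper, we show that it does not. We allow the output to be an arbitrary
function of the iterates and of the observed values of the operator. For
$\dim Q\ge2$, every interior initial point, and step sizes proportional to
$1/\sqrt k$, we prove the following.
\begin{enumerate}
\item For \emph{every} Legendre prox-function, every output rule has worst-case
gap at least $c(\log N)^{1/3}/\sqrt N$, even on Lipschitz monotone operators.
If the divergence is locally symmetric (Definition \ref{def:sym}), the bound
improves to $c(\log N)^{1/2}/\sqrt N$.
\item For the entropy and similar separable prox-functions on the simplex, the
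best worst-case gap on bounded continuous monotone operators is of order
$\log N/\sqrt N$. Thus no output rule has a better order than the classical
weights.
\item For each $\theta\in[1/2,1]$ there is a locally symmetric Legendre
prox-function for which the best worst-case gap on the same class is of order
$(\log N)^\theta/\sqrt N$.
\end{enumerate}
The first result is a special case of a bound for all non-increasing step
sizes. The second is a special case of a two-sided bound for all bounded
predetermined step sizes, which yields a summability test for the rates
attainable on the simplex without knowing $N$.

Two ideas in the proofs come from earlier work. Hiding the solution in a region
that the method never visits is the standard approach to lower bounds
\cite{NY}. Bailey and Piliouras showed that discrete regularized dynamics move
away from an interior equilibrium of a bilinear game \cite{BP18}, and found
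square-root growth of the corresponding energy for gradient descent in
$2\times2$ games \cite{BP19}. We estimate this outward drift for an arbitrary
Legendre prox-function and compare it with a small inward force.

The rest of the paper has five sections. Sect.~\ref{sec:basics} contains the
definitions and a lemma that turns an unvisited region into a lower bound.
Sect.~\ref{sec:general} treats general Legendre prox-functions, and
Sect.~\ref{sec:simplex} treats the simplex. Sect.~\ref{sec:examples} gives the
examples with a prescribed rate. Sect.~\ref{sec:conclusion} lists the questions
that remain open.

\section{Fundamentals}\label{sec:basics}

Let $Q$ be a compact convex set of dimension $d\ge2$. We work in its affine
hull, so we regard $Q$ as a subset of $\R^d$ with non-empty interior. Our
constants may depend on $Q$, so the choice of norm is immaterial and we use the
Euclidean norm $|\cdot|$. An operator $F:Q\to\R^d$ is monotone if
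$\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'\in Q$. As in \cite{source},
the quality of a point $\widehat x\in Q$ is measured by
\[
 \Gap_F(\widehat x)=\max_{u\in Q}\langle F(u),\widehat x-u\rangle .
\]
The Bregman divergence of a convex function $h$ is
$V_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$.

\begin{definition}
A function $\psi:Q\to\R$ is a \emph{Legendre prox-function} if it is bounded,
lower semicontinuous, $\sigma$-strongly convex for some $\sigma>0$,
differentiable on $\inte Q$, and $|\nabla\psi(x)|\to\infty$ as $x$ tends to the
boundary of $Q$.
\end{definition}

The conjugate $\psi^*(y)=\max_{x\in Q}\{\langle y,x\rangle-\psi(x)\}$ is then
strictly convex and differentiable, and $\nabla\psi^*:\R^d\to\inte Q$ is the
inverse of $\nabla\psi$ \cite[Theorem 26.5]{Rock}. Moreover, $\nabla\psi^*$ is
$(1/\sigma)$-Lipschitz, and
$V_\psi(x,x')=V_{\psi^*}(\nabla\psi(x'),\nabla\psi(x))$ on $\inte Q$.

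The next condition is a local version of the symmetry coefficient of
\cite{BBT}.

\begin{definition}\label{def:sym}
We call $\psi$ \emph{locally symmetric} if there is $\kappa>0$ such that
$V_\psi(x,x')\ge\kappa V_\psi(x',x)$ for all $x,x'\in\inte Q$ with
$|\nabla\psi(x)-\nabla\psi(x')|\le1$.
\end{definition}

For $g(t)=\psi^*(y+tv)$, the two divergences between $y$ and $y+v$ are
$\int_0^1(1-t)g''(t)\,dt$ and $\int_0^1tg''(t)\,dt$. So $\psi$ is locally
symmetric if, for all $y$ and $|v|\le1$, the function $g''$ varies on $[0,1]$
by at most a fixed factor.

\begin{example}[Entropy]\label{ex:entropy}
Let $\psi(x)=\sum_ix_i\log x_i$ on the simplex. Then $g''(t)$ is the variance of
$v_i$ under the probabilities proportional to $e^{y_i+tv_i}$. These
probabilities, and hence the variance, vary by at most a factor $e^2$. So
$\psi$ is locally symmetric.
\end{example}

\begin{example}[Ball]\label{ex:ball}
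Let $\psi(x)=-\sqrt{1-|x|^2}$ on the unit ball. Then
$\psi^*(y)=r(y):=\sqrt{1+|y|^2}$, and $g''(t)$ is a constant multiple of
$r(y+tv)^{-3}$. Since $r\ge1$ and $r$ is $1$-Lipschitz, $g''$ varies by at most
a factor $8$. So $\psi$ is locally symmetric. Concavity of the square root also
gives
\begin{equation}\label{rbound}
 V_r(y+v,y)\le\frac{|v|^2}{2r(y)}\qquad\forall y,v .
\end{equation}
\end{example}

We study the following method. Multiplying $\psi$ and all step sizes by the
same constant does not change the iterates. For bounded step sizes we may
therefore assume that $\gamma_k\le1$, and we do so throughout.

\begin{algorithm}[H]
\caption{Mirror descent with an arbitrary output rule.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE predetermined step sizes $\gamma_k\in(0,1]$, a point
$x^1\in\inte Q$, an output rule $\mathcal O$.
\FOR{$k=1,\dots,N$}
\STATE $x^{k+1}=\arg\min_{x\in Q}\{\gamma_k\langle F(x^k),x\rangle+V_\psi(x,x^k)\}$.
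\ENDFOR
\RETURN $\widehat x=\mathcal O\big(x^1,F(x^1),\dots,x^N,F(x^N)\big)\in Q$.
\end{algorithmic}
\end{algorithm}

The rule $\mathcal O$ may depend on $N$, on $\psi$ and on the step sizes. Its
value need not lie in the convex hull of the iterates.

\begin{definition}
Fix $L_F,L_1>0$. The \emph{best worst-case gap} is
\[
 \E_N=\inf_{\mathcal O}\ \sup_F\ \Gap_F(\widehat x),
\]
where $F$ ranges over the continuous monotone operators with $|F|\le L_F$ on
$Q$. If $F$ is also required to be $L_1$-Lipschitz, we write $\EL_N$. Clearly
$\EL_N\le\E_N$.
\end{definition}

Put $\gamma_0=1$ and
\[
 T_n=\sum_{k=0}^n\gamma_k,\qquad A_n=\sum_{k=0}^n\gamma_k^2,\qquad
 \text{so that}\quad 1\le A_n\le T_n .
\]
The letters $c,C$ and the symbol $\asymp$ refer to positive constants that
depend only on $Q,\psi,x^1,L_F,L_1$. For the step size rule
\begin{equation}\label{steps}
 \gamma_k=\gamma_1/\sqrt k,\qquad k\ge1,
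\end{equation}
which includes the non-adaptive rule of \cite{source}, they may also depend on
$\gamma_1$. In that case $T_N\asymp\sqrt N$ and $A_N\asymp\log N$ for $N\ge2$.

For a Legendre prox-function the iteration reads
$\nabla\psi(x^{k+1})=\nabla\psi(x^k)-\gamma_kF(x^k)$. Let
$B_k=V_\psi(x^k,x^{k+1})$. Then
\begin{equation}\label{Bk}
 \frac\sigma2|x^{k+1}-x^k|^2\le B_k\le\frac{\gamma_k^2}{2\sigma}|F(x^k)|^2,
\end{equation}
and the three points identity gives
\[
 \gamma_k\langle F(x^k),x^k-u\rangle=V_\psi(u,x^k)-V_\psi(u,x^{k+1})+B_k .
\]
Summing and using monotonicity, we get the classical estimate for the average
$\widehat x_{j,n}=\sum_{k=j}^n\gamma_kx^k/\sum_{k=j}^n\gamma_k$:
\begin{equation}\label{classical}
 \Gap_F(\widehat x_{j,n})\le
 \frac{\sup_{u\in Q}V_\psi(u,x^j)+\sum_{k=j}^nB_k}{\sum_{k=j}^n\gamma_k}.
\end{equation}
In particular, $\Gap_F(\widehat x_{1,n})\le CA_n/T_n$. (If $T_n\le2$, this holds
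because the gap is bounded.) Hence
\begin{equation}\label{upper}
 \E_N\le C\min_{1\le n\le N}A_n/T_n .
\end{equation}

We shall use one extension theorem. A map $f$ is \emph{firmly nonexpansive} if
$|f(z)-f(z')|^2\le\langle f(z)-f(z'),z-z'\rangle$ for all $z,z'$ in its domain.
Such a map is monotone and continuous.

\begin{lemma}[\cite{Bau}]\label{lem:ext}
A firmly nonexpansive map $f$ on a non-empty subset $S$ of a Hilbert space
extends to a firmly nonexpansive map on the whole space with values in the
closed convex hull of $f(S)$.
\end{lemma}

All our hard operators act through a plane. Let $P:\R^d\to\R^2$ be linear and
onto, let $u\in\inte Q$, and put $z(x)=P(x-u)$ and $Z=z(Q)$. Let $\rho>0$ be so
small that $Z$ contains the disc $|z|\le\rho$, and put $e=(0,1)$. Let
$G:Z\to\R^2$ be bounded and monotone, possibly discontinuous, with
\begin{equation}\label{odd}
 G(-\rho e/6)=-G(\rho e/6),\qquad\langle G(\rho e/6),e\rangle=0 .
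\end{equation}
For $0<\varepsilon\le1$, consider the operator
\begin{equation}\label{F}
 F(x)=P^\top\big(G(z(x))+\varepsilon z(x)\big).
\end{equation}

\begin{lemma}\label{lem:hide}
Suppose that the iterates for the operator \eqref{F} satisfy $|z(x^k)|\ge\rho$
for all $k\le N$. Then there are continuous monotone operators $F_+$ and $F_-$
that produce the same data $(x^k,F(x^k))_{k\le N}$ and satisfy
\[
 \Gap_{F_+}(\widehat x)+\Gap_{F_-}(\widehat x)\ge\varepsilon\rho^2/12
 \qquad\forall\,\widehat x\in Q .
\]
They are bounded by a constant independent of $\varepsilon$, $N$ and the step
sizes. If $G$ is linear, they are also Lipschitz with such a constant.
\end{lemma}

\begin{proof}
Let
\[
 f_\pm(z)=G(z)+\varepsilon z\pm\frac\varepsilon2\max\{\rho-|z|,0\}\,e,
 \qquad v_\pm=\mp\rho e/6 .
\]
The last term of $f_\pm$ is $(\varepsilon/2)$-Lipschitz, so $f_\pm$ is strongly
monotone. That term vanishes at the points $z(x^k)$, $k\le N$.

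If $G$ is discontinuous, restrict $f_\pm$ to the finite set
$\{z(x^1),\dots,z(x^N),v_\pm\}$. By strong monotonicity, a small positive
multiple of this restriction is firmly nonexpansive. By Lemma \ref{lem:ext}, we
can replace $f_\pm$ by a continuous monotone map with the same values on this
set and the same bound.

Put $F_\pm(x)=P^\top f_\pm(z(x))$. By induction on $k$, both operators produce
the same data as $F$. We have $f_\pm(v_\pm)=G(v_\pm)\pm\varepsilon\rho e/4$, and
these two vectors are opposite by \eqref{odd}. Since $v_\pm\in Z$, the sum of
the two gaps is at least
\[
 \sum_\pm\langle f_\pm(v_\pm),z(\widehat x)-v_\pm\rangle
 =\langle f_+(v_+),v_--v_+\rangle=\varepsilon\rho^2/12 .\qedhere
\]
\end{proof}

\begin{remark}\label{rem:scale}
The operator $\lambda F$ with step sizes $\gamma_k$ has the same iterates as $F$
with step sizes $\lambda\gamma_k$. For a fixed $\lambda\in(0,1]$, this changes
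the gap, $A_n$ and $T_n$ only by constant factors. Below, $P,u,\rho,G$ do not
depend on $N$ or on the step sizes, so one fixed $\lambda$ brings $F_\pm$ into
the required class. Therefore, to prove a lower bound of order $\varepsilon$, it
suffices to verify the hypothesis of Lemma \ref{lem:hide}. In doing so we may
assume that all step sizes are below a small constant of our choice.
\end{remark}

\section{Lower bound for an arbitrary Legendre prox-function}\label{sec:general}

In this section, the hard operator is a rotation about an interior point plus a
weak attraction to that point. The discretization error of the rotation pushes
the iterates outward. For a Legendre prox-function this displacement
accumulates without limit in the dual space, and the attraction has to undo all
of it before the iterates can approach the solution.

\begin{theorem}\label{thm:general}
Let $\psi$ be a Legendre prox-function on $Q$, with $\dim Q\ge2$, and let
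$x^1\in\inte Q$. For every non-increasing sequence of step sizes in $(0,1]$ and
every $N\ge1$,
\[
 \EL_N\ge c\,\frac{A_N^{1/3}}{T_N}.
\]
If $\psi$ is also locally symmetric, then
\[
 \EL_N\ge c\,\frac{A_N^{1/2}}{T_N}.
\]
\end{theorem}

\begin{proof}
Let $\theta=1/3$ in the first case and $\theta=1/2$ in the second. Put
$\varepsilon=c_0A_N^\theta/T_N$, where $c_0\le1$ is a small constant. The other
constants in the proof do not depend on $c_0$. Since
$\gamma_0\ge\gamma_1\ge\cdots$, the ratio $A_n/T_n$ is non-increasing, and so is
$A_n^\theta/T_n$. Thus
\begin{equation}\label{eps}
 \varepsilon\le c_0,\qquad\varepsilon T_n\le c_0A_n^\theta\quad(n\le N).
\end{equation}

\emph{Step 1: reduction to the plane.}
Let $P$ be the projection onto the first two coordinates, fix a non-zero
$y_1\in\R^2$, and put
\[
 u=\nabla\psi^*\big(\nabla\psi(x^1)-P^\top y_1\big),\qquad
 H(y)=V_{\psi^*}\big(\nabla\psi(u)+P^\top y,\nabla\psi(u)\big).
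\]
The function $H$ is strictly convex on $\R^2$, its minimum is $H(0)=0$, and its
gradient is bounded and Lipschitz. Let $\eta=H(y_1)/2>0$. The ratio $H(y)/|y|$
is positive, bounded, and non-decreasing along rays. Hence
$|y|\le C(\eta+H(y))$ for all $y$, and
\begin{equation}\label{away}
 H(y)\ge\eta\ \Longrightarrow\
 |y|\ge c,\quad\langle\nabla H(y),y\rangle\ge H(y)\ge c|y|,\quad
 |\nabla H(y)|\ge c .
\end{equation}

Let $z^\perp$ be the counterclockwise rotation of $z$ by $\pi/2$. Take
$G(z)=-z^\perp$ in \eqref{F}. This map is linear and monotone, and it satisfies
\eqref{odd}. The iterates are given by
$\nabla\psi(x^k)=\nabla\psi(u)+P^\top y_k$, where
\begin{equation}\label{rot}
 y_{k+1}=y_k+\gamma_k(z_k^\perp-\varepsilon z_k),\qquad
 z_k=z(x^k)=\nabla H(y_k).
\end{equation}
Since $V_H(y_{k+1},y_k)=B_k$, we have
\begin{equation}\label{energy}
 H(y_{k+1})=H(y_k)+B_k-\varepsilon\gamma_k|z_k|^2 .
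\end{equation}

\emph{Step 2: the induction.}
We claim that $H(y_k)\ge\eta$ for all $k\le N$. By \eqref{away}, Lemma
\ref{lem:hide} then applies with a constant $\rho$, and the theorem follows.

Suppose that $H(y_k)\ge\eta$ for all $k\le n$, where $1\le n<N$. Put
\[
 M=\eta+\sum_{k=1}^nB_k .
\]
By \eqref{energy}, $H(y_k)\le2M$, and hence $|y_k|\le CM$, for $k\le n+1$. We
prove below that
\begin{equation}\label{growth}
 M\ge cA_n^\theta .
\end{equation}
Given this, \eqref{energy} and \eqref{eps} yield
\[
 H(y_{n+1})\ge\eta+M-C\varepsilon T_n\ge\eta+(c-Cc_0)A_n^\theta\ge\eta
\]
for small $c_0$, which completes the induction.

\emph{Step 3: proof of \eqref{growth} for $\theta=1/3$.}
By \eqref{away}, \eqref{rot} and summation by parts,
\begin{align*}
 c\sum_{k=1}^n\gamma_k^2
 &\le\sum_{k=1}^n\gamma_k^2|z_k|^2
  =\sum_{k=1}^n\langle\gamma_kz_k^\perp,y_{k+1}-y_k\rangle\\
 &\le CM\Big(1+\sum_{k=1}^{n-1}|\gamma_{k+1}z_{k+1}-\gamma_kz_k|\Big)\\
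 &\le CM\Big(1+\sum_{k=1}^{n-1}\gamma_k|z_{k+1}-z_k|\Big).
\end{align*}
The last line uses that the step sizes are non-increasing. By \eqref{Bk},
$|z_{k+1}-z_k|^2\le CB_k$, so the last sum is at most $C\sqrt{A_nM}$ by the
Cauchy--Schwarz inequality. Since $M\ge\eta$ and $A_n\ge1$, we obtain
$A_n\le CM^{3/2}A_n^{1/2}$. This is \eqref{growth}.

\emph{Step 4: proof of \eqref{growth} for $\theta=1/2$.}
For $k\le n$, let $\omega_k$ be the oriented angle from $y_k$ to $z_k$. For
$k<n$, let $a_k$ be the oriented angle from $y_k$ to $y_{k+1}$, and let $b_k$ be
the one from $z_k$ to $z_{k+1}$. By \eqref{away}, $|\omega_k|<\pi/2$.

We have $|y_k|,|z_k|\ge c$, and both vectors change by at most $C\gamma_k$ in
one step. By Remark \ref{rem:scale}, we may therefore assume that
$|a_k|,|b_k|<\pi/4$ and $\gamma_k|F(x^k)|\le1$. Then the identity
$a_k-b_k=\omega_k-\omega_{k+1}$ holds exactly, and not only modulo $2\pi$.
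Summation by parts gives
\begin{equation}\label{angles}
 \sum_{k=1}^{n-1}\gamma_ka_k\le\pi+\sum_{k=1}^{n-1}\gamma_kb_k .
\end{equation}

For small $c_0$, \eqref{away} and \eqref{rot} give
\[
 |y_k||y_{k+1}|\sin a_k=\langle y_k^\perp,y_{k+1}\rangle
 =\gamma_k\big(\langle y_k,z_k\rangle-\varepsilon\langle y_k^\perp,z_k\rangle\big)
 \ge c\gamma_k|y_k| .
\]
Hence $a_k\ge c\gamma_k/M$. Next, by local symmetry,
\[
 \langle y_{k+1}-y_k,z_{k+1}-z_k\rangle
 =V_\psi(x^k,x^{k+1})+V_\psi(x^{k+1},x^k)\le CB_k .
\]
Therefore
\begin{align*}
 \gamma_k|z_k||z_{k+1}|\sin b_k
 &=\langle\gamma_kz_k^\perp,z_{k+1}-z_k\rangle\\
 &=\langle y_{k+1}-y_k+\varepsilon\gamma_kz_k,z_{k+1}-z_k\rangle
 \le C(B_k+\varepsilon\gamma_k^2).
\end{align*}
It follows that $\gamma_kb_k\le C(B_k+\varepsilon\gamma_k^2)$; for $b_k<0$ this
is trivial. Substituting both estimates into \eqref{angles}, and using
$M\ge\eta$, we get
\[
 A_n\le2+\sum_{k=1}^{n-1}\gamma_k^2\le CM(M+\varepsilon A_n)
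 \le CM\big(M+A_n^{1/2}\big).
\]
The last inequality follows from $A_n\le T_n$ and \eqref{eps}. Thus
$M\ge cA_n^{1/2}$.
\end{proof}

Together with \eqref{upper}, this gives the following result for the step sizes
\eqref{steps}.

\begin{corollary}\label{cor:general}
Let $\psi$ be a Legendre prox-function, with $\dim Q\ge2$, and use the step
sizes \eqref{steps}. Then, for $N\ge2$,
\[
 c\,\frac{(\log N)^{1/3}}{\sqrt N}\le\EL_N\le\E_N\le C\,\frac{\log N}{\sqrt N}.
\]
In particular, no output rule has the rate $O(1/\sqrt N)$. If $\psi$ is locally
symmetric, the exponent $1/3$ can be replaced by $1/2$.
\end{corollary}

\begin{remark}
The loss is caused by the points that Algorithm \ref{alg} visits. With the same
prox-functions, dual averaging attains $O(1/\sqrt N)$ without knowing $N$
\cite{Nes}.
\end{remark}

\begin{remark}
Lipschitz monotone operators are named in \cite{source} as a direction for
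future work. Since $T_N^2\le(N+1)A_N$, Theorem \ref{thm:general} gives
$\EL_N\ge c/\sqrt N$ for every locally symmetric Legendre prox-function and all
non-increasing step sizes in $(0,1]$, including those tuned to $N$. In this
setting, no output rule attains the rate $O(1/N)$ of Mirror Prox \cite{Nem}.
\end{remark}

\section{Exact rate on the simplex}\label{sec:simplex}

Under a rotation, the iterates may spend most of their time in places where
$B_k$ is small. We now use a non-smooth operator that holds them near one line,
where $B_k$ can stay large.

Write $y=(\alpha,\zeta)$ for dual points of the plane and $z=(p,q)$ for primal
ones. Given $P$, $u$ and a number $\alpha_1$, define
\[
 x(\alpha,\zeta)=\nabla\psi^*\big(\nabla\psi(x^1)+P^\top(\alpha-\alpha_1,\zeta)\big),
\]
so that $x(\alpha_1,0)=x^1$.

\begin{lemma}\label{lem:line}
Let $\psi$ be a Legendre prox-function, let $0\le\beta\le1$, and put
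$\theta=1/(1+\beta)$. Suppose that $P,u,\alpha_1$ and $\rho>0$ have the
following property. For every $K>0$ there is $c_K>0$ such that, whenever
$|\alpha|\le K$ and $\zeta\le1$, the point $(p,q)=z(x(\alpha,\zeta))$ satisfies
\begin{equation}\label{line}
 q\le-\rho,\qquad\sign p=\sign\alpha,\qquad
 |p|\ge c_K|\alpha|(1+|\zeta|)^{-\beta}.
\end{equation}
Then, for all step sizes in $(0,1]$ and all $N\ge1$,
\[
 \E_N\ge c\min_{1\le n\le N}A_n^\theta/T_n .
\]
\end{lemma}

\begin{proof}
Decrease $\rho$ so that $Z$ contains the disc of radius $\rho$. Let
$D=1+\max_{z\in Z}|z|$ and
\[
 G(p,q)=\big((D-q)\,s(p,q),\ |p|\big),
\]
where $s(p,q)=\sign p$ for $p\ne0$, $s(0,q)=1$ for $q\le-\rho$, and $s(0,q)=0$
for $q>-\rho$. Condition \eqref{odd} holds because $G(\pm\rho e/6)=0$. Since
$s(p,q)$ is a subgradient of $|\cdot|$ at $p$ and $D-q>0$, we have
\[
 \langle G(z)-G(z'),z-z'\rangle
 \ge(|p|-|p'|)\big((D-q)-(D-q')+(q-q')\big)=0 .
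\]
So $G$ is monotone.

Use the operator \eqref{F} with
$\varepsilon=c_0\min_{1\le n\le N}A_n^\theta/T_n$, where $c_0\le1$ is small.
Then $x^k=x(\alpha_k,\zeta_k)$, where $\zeta_1=0$, $(p_k,q_k)=z(x^k)$, and
\begin{align*}
 \alpha_{k+1}&=\alpha_k-\gamma_kg_k,\qquad
 g_k=(D-q_k)s(p_k,q_k)+\varepsilon p_k,\\
 \zeta_{k+1}&=\zeta_k-\gamma_k(|p_k|+\varepsilon q_k).
\end{align*}
Let $K=\max\{|\alpha_1|,3D\}$. We show by induction that $|\alpha_k|\le K$ and
$\zeta_k\le1$ for all $k\le N$. Then $q_k\le-\rho$, and Lemma \ref{lem:hide}
gives the result.

Suppose that the claim holds for $k\le n$, where $1\le n<N$. For these $k$,
\eqref{line} gives $\alpha_kg_k\ge0$ and $1\le|g_k|\le3D$. Hence
$|\alpha_{n+1}|\le K$. Squaring the recursion for $\alpha_k$, we also get
\[
 \gamma_k^2\le\alpha_{k+1}^2-\alpha_k^2+6D\gamma_k|\alpha_k| .
\]
Put $M=1+\sum_{k=1}^n\gamma_k|p_k|$. Since $q_k<0$, we have
$1-M\le\zeta_k\le1$, and so $1+|\zeta_k|\le2M$, for $k\le n$. Summing the last
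display and using \eqref{line}, we obtain
\[
 A_n\le1+K^2+6Dc_K^{-1}(2M)^\beta M\le CM^{1+\beta}.
\]
Thus $M\ge cA_n^\theta$, with $c$ independent of $c_0$. For small $c_0$,
\[
 \zeta_{n+1}\le1-M+D\varepsilon T_n\le1-(c-Dc_0)A_n^\theta\le1 .\qedhere
\]
\end{proof}

Now let $Q=\{x\in\R^{d+1}_+:\sum_ix_i=1\}$, with $d\ge2$, and let
\begin{equation}\label{separable}
 \psi(x)=\sum_{i=1}^{d+1}\varphi(x_i),
\end{equation}
where $\varphi\in C[0,1]\cap C^2(0,1]$, $\varphi''\ge\sigma>0$, and
$\varphi'(0+)=-\infty$. This is a Legendre prox-function. Examples are the
entropy $\varphi(t)=t\log t$ and the Tsallis functions $\varphi(t)=-t^a$ with
$0<a<1$.

\begin{theorem}\label{thm:simplex}
For the prox-function \eqref{separable}, every initial point with positive
coordinates, and every sequence of step sizes in $(0,1]$, monotone or not,
\[
 \E_N\asymp\min_{1\le n\le N}
 \frac{1+\sum_{k=1}^n\gamma_k^2}{1+\sum_{k=1}^n\gamma_k}.
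\]
In particular, $\E_N\asymp\log N/\sqrt N$ for the step sizes \eqref{steps} and
$N\ge2$.
\end{theorem}

\begin{proof}
The upper bound is \eqref{upper}. For the lower bound, we verify \eqref{line}
with $\beta=0$. Let
\[
 Px=(x_1-x_2,\ x_3+\dots+x_{d+1}),\qquad
 \alpha_1=\tfrac12\big(\varphi'(x^1_1)-\varphi'(x^1_2)\big).
\]
On the simplex, dual vectors are defined up to a multiple of $(1,\dots,1)$, and
$P^\top(\alpha,\zeta)=(\alpha,-\alpha,\zeta,\dots,\zeta)$. So for $\zeta\le1$
the point $x=x(\alpha,\zeta)$ satisfies
\[
 \varphi'(x_1)-\varphi'(x_2)=2\alpha,\qquad
 \varphi'(x_j)-\tfrac12\big(\varphi'(x_1)+\varphi'(x_2)\big)\le C\quad(j\ge3).
\]
Some coordinate of $x$ is at least $1/(d+1)$. If its index is at least $3$,
then $\varphi'(\max\{x_1,x_2\})\ge\varphi'(1/(d+1))-C$. In either case,
$\max\{x_1,x_2\}\ge b$ for a constant $b\in(0,1)$.

Choose $u\in Q$ with positive coordinates and $u_1=u_2=b/4$. Then
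$q=b/2-x_1-x_2\le-b/2$, and $p=x_1-x_2$ has the sign of $\alpha$. Let
$|\alpha|\le K$. If $|p|\ge b/2$, then $|p|\ge b|\alpha|/(2K)$. Otherwise
$x_1,x_2\in[b/2,1]$, and $2|\alpha|\le|p|\max_{[b/2,1]}\varphi''$. This proves
\eqref{line}.
\end{proof}

We can now decide which rates are attainable by a single sequence of step
sizes for all $N$.

\begin{corollary}\label{cor:test}
In the setting of Theorem \ref{thm:simplex}, let $\varepsilon_N>0$ be such that
$N\varepsilon_N$ is non-decreasing. There is an infinite sequence of step sizes
in $(0,1]$ with $\E_N=O(\varepsilon_N)$ if and only if
\begin{equation}\label{test}
 \sum_{N=1}^\infty\frac1{(N\varepsilon_N)^2}<\infty .
\end{equation}
In particular, the rate $O\big((\log N)^s/\sqrt N\big)$ is attainable if and
only if $s>1/2$.
\end{corollary}

\begin{proof}
If \eqref{test} holds, take $\gamma_k=\varepsilon_1/(k\varepsilon_k)$. Then
$A_N$ is bounded and $T_N\ge N\gamma_N=\varepsilon_1/\varepsilon_N$, so
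$\E_N=O(\varepsilon_N)$.

Conversely, take any step sizes in $(0,1]$ and put $w_k=\gamma_k/A_k$ for
$k\ge0$. We have $w_0=1$ and $w_k^2\le1/A_{k-1}-1/A_k$ for $k\ge1$. Hence
$\sum_kw_k^2\le2$. By Theorem \ref{thm:simplex},
\[
 \frac c{\E_N}\le\max_{1\le n\le N}\frac{T_n}{A_n}\le\sum_{k=0}^Nw_k .
\]
Hardy's inequality \cite{HLP} states that
\[
 \sum_{N\ge0}\Big(\frac1{N+1}\sum_{k=0}^Nw_k\Big)^2\le4\sum_{k\ge0}w_k^2 .
\]
Thus $\sum_N(N\E_N)^{-2}<\infty$, and $\E_N=O(\varepsilon_N)$ implies
\eqref{test}.
\end{proof}

\begin{remark}[Adaptive step sizes]
The rule $\gamma_k=\sqrt{2\sigma}/(\|F(x^k)\|_*\sqrt k)$ is also considered in
\cite{source}. For the entropy, the usual dual norm is $\|\cdot\|_\infty$ on
$\R^{d+1}$. If $\|F\|_\infty\le L_F/2$, add $L_F-\max_iF_i(x)$ to every
coordinate of $F(x)$. This preserves continuity, monotonicity, the gap, and the
iterates for given step sizes. It also makes $\|F(x)\|_\infty=L_F$ everywhere,
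so that the adaptive rule has the form \eqref{steps}. Hence the lower bound of
order $\log N/\sqrt N$ holds for this rule as well.
\end{remark}

\section{Prox-functions with a prescribed rate}\label{sec:examples}

For a locally symmetric prox-function, Corollary \ref{cor:general} confines the
power of the logarithm to $[1/2,1]$. We show that this range cannot be
narrowed. The upper bounds come from averaging over a final block of iterations
whose starting index depends on the trajectory.

\begin{lemma}\label{lem:suffix}
Let $\psi$ be a Legendre prox-function such that, for some $0<\beta\le1$,
\begin{equation}\label{decay}
 V_{\psi^*}(y+v,y)\le C|v|^2(1+|y|)^{-\beta}\qquad\forall y,v\in\R^d .
\end{equation}
Put $\theta=1/(1+\beta)$ and $R_k=1+|\nabla\psi(x^k)|$. Use the step sizes
\eqref{steps}, let $N\ge2$, and let $j$ be the largest index with $j\le N/2$ and
$R_j\le R_1A_N^\theta$. Then, for every continuous monotone $F$ with
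$|F|\le L_F$,
\[
 \Gap_F(\widehat x_{j,N})\le C(\log N)^\theta/\sqrt N .
\]
\end{lemma}

\begin{proof}
The index $j$ exists because $A_N\ge1$. Since $\psi$ and $Q$ are bounded,
$\sup_uV_\psi(u,x^j)\le CR_j\le CA_N^\theta$. By \eqref{decay},
$B_k\le C\gamma_k^2R_k^{-\beta}$. For $j<k\le N/2$ we have $R_k>A_N^\theta$, so
these terms sum to at most $CA_N^{1-\beta\theta}=CA_N^\theta$. The terms with
$k=j$ or $N/2<k\le N$ sum to at most $C$. Finally,
$\sum_{k=j}^N\gamma_k\ge c\sqrt N$. The result follows from \eqref{classical}.
\end{proof}

\begin{example}\label{ex:beta}
For $0<\beta<1$, define on $\R^2$
\[
 h(\alpha,\zeta)=\int_0^1\sqrt{1+\alpha^2+t^2\zeta^2}\;t^{\beta-1}\,dt .
\]
This function is smooth and strictly convex, and its Hessian is bounded.
Deleting the $1$ under the root gives a norm $h_\infty$ with
$0\le h-h_\infty\le1/\beta$. This norm is the support function of a compact
convex set $Q\subset\R^2$ with non-empty interior. So $\psi=h^*$ is bounded on
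$Q$ and infinite outside $Q$. It is strongly convex because $\nabla h$ is
Lipschitz, and it is a Legendre prox-function by \cite[Theorem 26.5]{Rock}. The
square root in the integrand is $r(\alpha,t\zeta)$, and the map
$(\alpha,\zeta)\mapsto(\alpha,t\zeta)$ does not increase lengths. So $\psi$ is
locally symmetric by Example \ref{ex:ball}.
\end{example}

\begin{theorem}\label{thm:all}
Let $\theta\in[1/2,1]$. Take the prox-function of Example \ref{ex:ball} if
$\theta=1/2$, that of Example \ref{ex:beta} with $\beta=1/\theta-1$ if
$1/2<\theta<1$, and that of Example \ref{ex:entropy} if $\theta=1$, always with
$\dim Q\ge2$. Then, for every interior initial point and the step sizes
\eqref{steps},
\[
 \E_N\asymp\frac{(\log N)^\theta}{\sqrt N},\qquad N\ge2 .
\]
For $\theta=1/2$, the same holds for $\EL_N$.
\end{theorem}

\begin{proof}
The case $\theta=1$ is contained in Theorem \ref{thm:simplex}. For $\theta=1/2$,
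the lower bound is Corollary \ref{cor:general}. The upper bound follows from
\eqref{rbound} and Lemma \ref{lem:suffix} with $\beta=1$.

Let $1/2<\theta<1$. For $y=(\alpha,\zeta)$ and $0<t\le1$, we have
$r(\alpha,t\zeta)\ge\max\{1,t|y|\}$. So \eqref{rbound} gives
\[
 V_h(y+v,y)\le\frac{|v|^2}2\int_0^1\frac{t^{\beta-1}\,dt}{\max\{1,t|y|\}}
 \le C|v|^2(1+|y|)^{-\beta}.
\]
Lemma \ref{lem:suffix} now gives the upper bound.

For the lower bound, we apply Lemma \ref{lem:line} with $P$ the identity. Write
$\nabla\psi(x^1)=(\alpha_1,\zeta_0)$, so that
$x(\alpha,\zeta)=\nabla h(\alpha,\zeta_0+\zeta)$. Put $\tau=|\zeta_0|+1$ and
$u=\nabla h(0,\tau+1)$. The first coordinate of $u$ is zero. The derivative
$\partial_2h$ has the sign of its second argument, and its absolute value is
largest when $\alpha=0$. Hence, for $\zeta\le1$,
\[
 q=\partial_2h(\alpha,\zeta_0+\zeta)-\partial_2h(0,\tau+1)
 \le\partial_2h(0,\tau)-\partial_2h(0,\tau+1)=:-\rho<0 .
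\]
Also,
\[
 p=\alpha\int_0^1\frac{t^{\beta-1}\,dt}{\sqrt{1+\alpha^2+t^2(\zeta_0+\zeta)^2}}
\]
has the sign of $\alpha$. For $|\alpha|\le K$, restricting the integral to
$t\le(1+|\zeta_0+\zeta|)^{-1}$ gives $|p|\ge c_K|\alpha|(1+|\zeta|)^{-\beta}$.
Thus \eqref{line} holds. Since the step sizes are non-increasing, the minimum
in Lemma \ref{lem:line} is attained at $n=N$, and
$\E_N\ge cA_N^\theta/T_N$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We examined how much a choice of output can improve mirror descent for monotone
VIs with step sizes proportional to $1/\sqrt k$. Under condition
\eqref{bounded}, the weighting scheme of \cite{source} gives the optimal rate.
For a Legendre prox-function in dimension at least two, no output rule does.
With local symmetry, the unavoidable factor lies between $\sqrt{\log N}$ and
$\log N$, and every power in this range occurs. For the entropy, the full
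logarithm is necessary, and Corollary \ref{cor:test} describes what other
bounded predetermined step sizes can achieve.

Three questions remain open. We do not know whether the exponent $1/3$ can be
raised to $1/2$ without local symmetry. For the entropy and operators with a
fixed Lipschitz constant, our bounds leave the factor between $\sqrt{\log N}$
and $\log N$. Finally, our lower bounds do not cover step sizes that depend on
the whole observed history.

\end{document}
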